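# Equivariant Manifold Flows from a Single Static Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric distributions on a manifold can be modelled by moving a prior along the gradient of an invariant potential. The universality theorem of Katsman et al. for these models requires a closed manifold, a time-dependent potential, and infinite integration time. We remove all three requirements at once. On any connected Riemannian manifold, with any group of isometries, the time-one gradient flow of one time-independent, compactly supported invariant potential approximates any smooth positive invariant target. The approximation always holds in total variation. It also holds in both directions of the Kullback–Leibler divergence, and of every Rényi divergence of order between one and two, whenever that divergence is initially finite. If the potential may depend on time, we reach the target exactly, with no assumption on tails, curvature or completeness. An example on the sphere shows that exactness and time independence cannot in general be combined.

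## 1 Introduction

Many distributions in the physical sciences live on a manifold and are invariant under a group of isometries. Katsman et al. [11], extending Köhler et al. [14], model them by transporting an invariant prior $\rho$ along the gradient of an invariant potential $\Phi(x,t)$. Invariant scalars are easy to parameterize, but their gradients form a small class of vector fields. One must therefore ask which targets $\pi$ can be reached.

Theorem 4 of [11] gives an answer on closed manifolds: the potential $\log(\pi/\rho_t)$ drives the current density $\rho_t$ to $\pi$ in Kullback–Leibler (KL) divergence as $t\to\infty$. Expressivity on open manifolds is left there as a question. We settle that question, and we show that universality does not need the time input of the potential.

The obvious starting point is Moser's construction [17], which solves $\Delta u=\rho-\pi$ and follows the field $\nabla u/((1-t)\rho+t\pi)$. There are three obstacles.

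1. On an open manifold, trajectories of this field can leave the manifold before time one.
2. The field depends on time, and its time-one map need not belong to the flow of any smooth time-independent field.
3. A field $a\nabla u$ is not a gradient unless $da\wedge du=0$. The usual remedy is to take Lie brackets of gradients, which requires switching between potentials in time.

We call a field or potential *static* if it does not depend on time. Our contributions are the following.

- **One static potential is universal** on every connected manifold (Theorem 4). To our knowledge this is new even on closed manifolds without symmetry.
- **Time-dependent potentials are exact** on every connected manifold (Theorem 5). The new case is that of open manifolds.
- **Static potentials are not exact** (Theorem 6). For some targets, every approximating sequence of model densities is unbounded in every Hölder norm.

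## 2 Related Work

**Time-Dependent Transport.** Moser [17] connects any two positive densities on a closed connected manifold, and Rozen et al. [20] base a generative model on this. His velocity can be replaced by a gradient by solving a weighted Poisson equation, as in Otto's calculus [19]. Theorem 5 is thus classical for closed manifolds. Bose et al. [7] give an equivariant Moser theorem in the closed case. Greene and Shiohama [10] treat open manifolds, without gradient or symmetry constraints. We borrow their idea of balancing masses along an exhaustion. See also [5] for equivariant manifold ODEs with general fields, and [4] for KL approximation on $\mathbb R^d$ by switching controls under a tail condition.

**Compositions of Gradient Flows.** On closed manifolds, gradient flows generate a dense subgroup of the identity component of the diffeomorphism group [2, 12]. Abdelgalil and Georgiou [1] show that time-dependent gradients reach the whole component. These results use several potentials in succession and impose no symmetry.

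**Static Transport.** The closest work is that of De Nitti and Fernández-Real [8]. They transport densities on $\mathbb R^d$ exactly by static fields, solving a functional equation along transport rays. Their fields need not be continuous, and for $d\ge2$ they need not be gradients. For $d=1$ they also obtain approximate transport by Lipschitz fields. Theorem 2 solves the same functional equation approximately along Moser's flow lines. The static fields of [15] reach lower-dimensional targets at a hitting time, rather than at a common final time.

**Oscillating Energies and Interval Dynamics.** That small, rapid oscillations of an energy change the effective speed of its gradient flow is known from the theory of wiggly energies [3, 16]. We use this effect to prescribe the speed. The main additional work is to control Jacobians, which oscillate even when trajectories converge. Averaging a derivative cocycle, as we do for Theorem 2, is a standard device in one-dimensional dynamics [18]. The obstruction in Theorem 6 is Mather's invariant [6, 9].

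## 3 Background

### 3.1 Manifolds and Symmetry

Throughout, $\mathcal M$ is a connected Riemannian manifold without boundary. It need not be compact or complete. Connectedness is needed because a flow preserves the mass of each component.

Let $G$ be any group of isometries of $\mathcal M$. We write $\mathcal P_G$ for the smooth, strictly positive, $G$-invariant probability densities with respect to Riemannian volume, and $\rho(A)=\int_A\rho$. Invariant potentials have equivariant gradients, whose flows preserve $\mathcal P_G$ [11, Theorems 1–3].

### 3.2 Flows of Densities

Let $F_{X,t}$ be the flow of a field $X$, and let $\rho_X$ be the pushforward of $\rho$ by $F_{X,1}$. Liouville's formula reads

$$\rho_X(F_{X,1}x)=\frac{\rho(x)}{\operatorname{Jac}F_{X,1}(x)},\qquad \operatorname{Jac}F_{X,1}(x)=\exp\int_0^1\operatorname{div}X(F_{X,t}x)\,dt. \tag{1}$$

If fields supported in a fixed compact set converge in $C^1$, then by (1) their densities converge uniformly. We write $X\varphi$ for the derivative of a function $\varphi$ along $X$.

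### 3.3 Divergences

A continuous $f:(0,\infty)\to[0,\infty)$ is *subquadratic* if $f(1)=0$ and

$$f(z)\le C(z^\alpha+z^{1-\alpha})\quad\text{for some }C\text{ and some }\alpha\in(1,2).$$

Put $D_f(\mu\|\pi)=\int f(\mu/\pi)\,\pi$. The choices $|z-1|$, $z\log z-z+1$ and $z-1-\log z$ give $\|\mu-\pi\|_{L^1}$, $D_{KL}(\mu\|\pi)$ and $D_{KL}(\pi\|\mu)$. The choice $z^p-1-p(z-1)$ gives $\int\mu^p\pi^{1-p}-1$. For $p=\alpha$ and $p=1-\alpha$, this controls the two Rényi divergences of order $\alpha$. Sums of subquadratic functions are subquadratic, so finitely many of these divergences can be treated together.

## 4 Invariant Densities from a Static Potential

We address the three obstacles in order.

1. **Target $\Rightarrow$ compactly supported flux (Theorem 1).** Up to a small error, $\rho-\pi$ is the divergence of a field $\kappa\nabla u$ supported away from infinity and from the critical points of $u$.
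2. **Flux $\Rightarrow$ static field (Theorem 2).** A time-independent rescaling of this flux performs the transport, up to a uniformly small error.
3. **Static field $\Rightarrow$ static potential (Theorem 3).** The scalar factor can be absorbed into an oscillating invariant potential.

In Theorems 1–5, $\rho,\pi\in\mathcal P_G$ and $f$ is subquadratic. Appendix A contains the proofs.

### 4.1 Compactly Supported Fluxes

**Theorem 1.** *Suppose $D_f(\rho\|\pi)<\infty$, and let $\varepsilon>0$. There are invariant $u,\kappa\in C_c^\infty(\mathcal M)$, with $\kappa\ge0$ and $\nabla u\neq0$ on $\operatorname{supp}\kappa$, such that*

$$\tilde\pi:=\rho-\operatorname{div}(\kappa\nabla u)\in\mathcal P_G\qquad\text{and}\qquad D_f(\tilde\pi\|\pi)<\varepsilon.$$

Avoiding the critical points gives a uniform bound on the lengths of the flow lines, which the next step needs.

### 4.2 Static Vector Fields from Fluxes

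**Theorem 2.** *Let $u,\kappa,\tilde\pi$ be as in Theorem 1, and let $J=\kappa\nabla u$. There are smooth positive invariant functions $c_n$ such that $\sup_{\mathcal M}|\rho_{c_nJ}-\tilde\pi|=O(1/n)$.*

### 4.3 Static Potentials from Static Vector Fields

**Theorem 3.** *Let $u\in C_c^\infty(\mathcal M)$ and $a\in C^\infty(\mathcal M)$ be invariant, with $a>0$. Then*

$$\inf_\Phi D_f(\rho_{\nabla\Phi}\|\pi)\le D_f(\rho_{a\nabla u}\|\pi),$$

*where $\Phi$ ranges over smooth static invariant potentials supported in $\operatorname{supp}u$.*

The potentials are explicit:

$$\Phi=mu+\varepsilon(m-a)\,S(u/\varepsilon). \tag{2}$$

Here $m$ is a large constant and $S$ is a smoothed sawtooth. The gradient is nearly $a\nabla u$, except in thin layers around level sets of $u$, which trajectories cross very quickly. If the layers fill a fraction $\delta$ of the volume, their cost in divergence is $O(\delta^{2-\alpha})$. Since (2) involves only invariant functions, singular orbits need no special treatment.

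### 4.4 Sufficiency of a Single Static Potential

Together these steps give our main result.

**Theorem 4.** *Let $\mathcal M$ be any connected Riemannian manifold, $G$ any group of isometries, and $\rho,\pi\in\mathcal P_G$. Let $f$ be subquadratic. There exist static invariant potentials $\Phi_n\in C_c^\infty(\mathcal M)$ with*

$$D_f(\rho_{\nabla\Phi_n}\|\pi)\to0$$

*if and only if $D_f(\rho\|\pi)<\infty$.*

The condition always holds for total variation. On a closed manifold it holds for every $f$. In the setting of [11], one static potential run for unit time therefore makes both KL divergences as small as desired.

### 4.5 Exact Transport on Open Manifolds

If time dependence is allowed, both the error and the finiteness condition disappear.

**Theorem 5.** *For any $\rho,\pi\in\mathcal P_G$ there is $\Phi\in C^\infty(\mathcal M\times[0,1])$, invariant at each time, whose gradient flow exists on $[0,1]$, consists of diffeomorphisms of $\mathcal M$, and satisfies $\rho_{\nabla\Phi}=\pi$.*

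### 4.6 Limits of Static Flows

Theorem 4 cannot be made exact, and its convergence cannot be upgraded to any Hölder norm.

**Theorem 6.** *Let $G$ be the rotations of $S^2$ about an axis, and let $\rho$ be uniform. There are $\pi\in\mathcal P_G$, arbitrarily $C^\infty$-close to $\rho$, with the following property. If $X_n$ are smooth static equivariant fields and $\rho_{X_n}\to\pi$ in $L^1$, then $\|\rho_{X_n}\|_{C^\gamma}\to\infty$ for every $\gamma\in(0,1)$. In particular, no such field has $\rho_X=\pi$.*

## 5 Consequences for Equivariant Flow Models

On a closed manifold, Theorem 4 and (1) show that every $C^2$-dense family of invariant functions is a universal family of static potentials.

**Conjugation Invariance on $SU(n)$.** Polynomials in the real and imaginary parts of the entries are $C^2$-dense, and averaging over conjugation makes them invariant. An invariant polynomial is a symmetric polynomial in the eigenvalues, because $\bar\lambda_i=\prod_{j\ne i}\lambda_j$. By Newton's identities, the static potentials $\operatorname{Re}P(\operatorname{tr}U,\dots,\operatorname{tr}U^n)$, with $P$ a complex polynomial, are therefore universal.

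**Orthogonal Symmetries on $\mathbb R^d$.** Take a standard Gaussian prior and $G\subset O(d)$. If $\pi\in\mathcal P_G$ has finite entropy and finite second moment, then $D_{KL}(\pi\|\rho)<\infty$. Maximum likelihood over static invariant potentials then has zero approximation error. Heavier tails are covered in total variation by Theorem 4, and exactly by Theorem 5.

## 6 Conclusion

Invariant potentials are sufficiently expressive on every connected Riemannian manifold. A static potential suffices for approximation, and a time-dependent one suffices for exact transport.

**Further considerations.** Our static potentials oscillate rapidly, and we make no claim about how easily they can be learned. We do not know whether Theorem 4 holds for Rényi orders $\alpha\ge2$. Nor do we know whether static potentials with noncompact support can remove its finiteness condition. Theorem 6 relies on symmetry, so it does not decide exactness for trivial $G$ in dimension at least two.

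# Appendix

## A Proof of Theorems

We begin with two preliminary facts.

**Invariant exhaustions.** The isometry group of $\mathcal M$ is a Lie group acting smoothly and properly (Myers–Steenrod and van Dantzig–van der Waerden; see [13]). Replace $G$ by its closure, which has the same continuous invariants. Then $G$ is compact. Otherwise properness would give infinitely many disjoint translates of a small ball, all with the same positive $\rho$-mass.

Averaging over $G$ gives a smooth proper invariant function $r\ge0$. For a large regular value $R$, let $\Omega_R$ be the component of $\{r\le R\}$ containing a fixed orbit. These are compact, connected, invariant smooth domains whose interiors exhaust $\mathcal M$. If $\mathcal M$ is closed, we take $R>\max r$, so that $\Omega_R=\mathcal M$.

**Critical sets.** The derivative of a smooth function vanishes almost everywhere on its zero set. Hence, for smooth $u$,

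$$\operatorname{Hess}u=0\quad\text{almost everywhere on }\{\nabla u=0\}. \tag{3}$$

### A.1 Proof of Theorem 1

Put $\Omega=\Omega_R$ and $b=\rho(\Omega)/\pi(\Omega)$. Since $b\to1$ as $R\to\infty$, we can fix $R$ with

$$f(b)+\int_{\mathcal M\setminus\Omega}f(\rho/\pi)\,\pi<\varepsilon .$$

Let $u$ be the mean-zero solution of $\Delta u=\rho-b\pi$ on $\Omega$ with zero Neumann data. It is smooth up to the boundary, and it is invariant by uniqueness.

Set $p=(R-r)|\nabla u|^2$. The function $\langle\nabla u,\nabla r\rangle$ vanishes on $\partial\Omega$, so it is $O(R-r)$. Also $\langle\nabla u,\nabla|\nabla u|^2\rangle=O(|\nabla u|^2)$. Therefore

$$|\langle\nabla u,\nabla p\rangle|\le Cp\quad\text{on }\Omega .$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $\eta>0$ let $\kappa_\eta=\chi(\eta\log p)$, extended by zero where $p=0$ and outside $\Omega$. Its support lies in $\{p\ge e^{-2/\eta}\}$, a compact subset of $\operatorname{int}\Omega$ without critical points of $u$. Moreover $|\langle\nabla\kappa_\eta,\nabla u\rangle|\le C\eta$. Thus, uniformly on $\Omega$,

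$$\pi_\eta:=\rho-\operatorname{div}(\kappa_\eta\nabla u)=(1-\kappa_\eta)\rho+\kappa_\eta b\pi+O(\eta).$$

Outside $\Omega$ we have $\pi_\eta=\rho$, and $\int\pi_\eta=1$.

For small $\eta$, the functions $\pi_\eta$ lie between fixed positive constants on $\Omega$. They tend to $b\pi$ where $p>0$. By (3), $\rho=b\pi$ almost everywhere on $\{p=0\}$, so they tend to $b\pi$ almost everywhere on $\Omega$. Dominated convergence gives $D_f(\pi_\eta\|\pi)<\varepsilon$ for small $\eta$.

Fix such an $\eta$. Finally, multiply $u$ by an invariant cutoff supported in $\operatorname{int}\Omega$ and equal to $1$ near $\operatorname{supp}\kappa_\eta$. ∎

### A.2 Proof of Theorem 2

Let $\Psi_t$ be the flow of $J$. All flows below preserve $K=\operatorname{supp}\kappa$ and fix every point outside it, where $\tilde\pi=\rho$. All estimates are uniform on $K$.

For a smooth function $s$, the map $T(x)=\Psi_{s(x)}x$ has differential $D\Psi_{s(x)}\circ(I+J\otimes ds)$. Hence

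$$DT(J)=(1+Js)\,J\circ T,\qquad \operatorname{Jac}T(x)=|1+Js|\exp\int_0^{s(x)}\operatorname{div}J(\Psi_tx)\,dt. \tag{4}$$

For smooth $\varphi$ we also have

$$J\Big(\int_0^{s(x)}\varphi(\Psi_tx)\,dt\Big)=(1+Js)\,\varphi\circ T-\varphi . \tag{5}$$

**1) Moser's map.** The path $\rho_t=(1-t)\rho+t\tilde\pi$ satisfies $\partial_t\rho_t+\operatorname{div}J=0$. So the time-one map $T$ of $Y_t=J/\rho_t$ sends $\rho$ to $\tilde\pi$. We have

$$F_{Y,t}x=\Psi_{s^t(x)}x,\qquad s^t(x)=\int_0^t\frac{d\tau}{\rho_\tau(F_{Y,\tau}x)}.$$

Since $F_{Y,t}$ is a diffeomorphism, (4) shows that $1+Js^t$ never vanishes. It equals $1$ at $t=0$. Thus $s=s^1$ and $\lambda=1+Js$ are smooth, positive and invariant.

**2) Bounded distortion.** On $K$ we have $Ju=|J||\nabla u|\ge c|J|$. As $u$ is bounded, the flow lines of $J$ have uniformly bounded length. Since $s$ lies between positive constants, Grönwall's inequality gives $|J|(x)\le C\int_0^{s(x)}|J|(\Psi_tx)\,dt$. Summing over consecutive arcs of a flow line,

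$$\sum_{i\ge0}|J|(T^ix)\le C. \tag{6}$$

Let $\lambda_k=\prod_{0\le i<k}\lambda\circ T^i$, with $\lambda_0=1$. We have $|\log\lambda|+|J\log\lambda|\le C|J|$. By (6), $|\log\lambda_k|\le C$ for all $k$. By (4) and (6), it then follows that

$$|J\log\lambda_k|=\Big|\sum_{i<k}\lambda_i\,(J\log\lambda)\circ T^i\Big|\le C .$$

**3) Averaging.** Define smooth positive invariant functions

$$\sigma_n=\frac1n\sum_{k<n}\lambda_k,\qquad I_n(x)=\int_0^{s(x)}\sigma_n(\Psi_tx)\,dt,\qquad c_n=\frac{I_n}{\sigma_n}.$$

All three lie between positive constants independent of $n$, and $|J\sigma_n|\le C$. Since $\lambda\cdot(\lambda_k\circ T)=\lambda_{k+1}$, formula (5) gives

$$JI_n=\lambda\cdot(\sigma_n\circ T)-\sigma_n=\frac{\lambda_n-1}{n}=O(1/n).$$

In particular, $I_n$ varies by $O(1/n)$ on the arc from $x$ to $Tx$. It follows that

$$|Jc_n|\le C,\qquad \frac{c_n\circ T}{c_n}=\lambda+O(1/n),\qquad \int_0^{s(x)}\frac{dt}{c_n(\Psi_tx)}=1+O(1/n). \tag{7}$$

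**4) Comparing the maps.** The time-one map of $c_nJ$ is $T_nx=\Psi_{s_n(x)}x$, where

$$\int_0^{s_n(x)}\frac{dt}{c_n(\Psi_tx)}=1 .$$

By (7), $s_n=s+O(1/n)$. Differentiating the last display with (5), and using (7) again,

$$1+Js_n=\frac{c_n\circ T_n}{c_n}=\lambda+O(1/n).$$

Now (4) gives $\operatorname{Jac}T_n=\operatorname{Jac}T+O(1/n)$. Hence

$$\rho_{c_nJ}(T_nx)=\tilde\pi(Tx)+O(1/n)=\tilde\pi(T_nx)+O(1/n).\qquad∎$$

### A.3 Proof of Theorem 3

Assume $u\not\equiv0$. Put $V=a\nabla u$ and $K=\operatorname{supp}u$, and fix $m>\max_Ka$. We fix $\delta\in(0,1/2)$, let $\varepsilon\to0$, and only afterwards let $\delta\to0$. The constants $c,C$ depend on neither parameter. The terms $O(\varepsilon)$ and $o(1)$ may depend on $\delta$.

**1) The potential.** Choose a smooth $1$-periodic $\beta$ of mean one, with $0\le\beta\le2/\delta$, that is positive on at most a fraction $\delta$ of its period. Let

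$$A_\varepsilon=\{x\in K:\beta(u(x)/\varepsilon)>0\}.$$

By Fubini's theorem, the average of $\operatorname{vol}A_\varepsilon$ over the translates of $\beta$ is at most $\delta\operatorname{vol}K$. By Fatou's lemma, we can fix a translate and a sequence $\varepsilon\to0$ along which

$$\operatorname{vol}A_\varepsilon\le2\delta\operatorname{vol}K. \tag{8}$$

Let $S(\theta)=\int_0^\theta(\beta-1)$, which is periodic, and define $\Phi$ by (2). It is invariant, and it is supported in $K$ because $S(0)=0$. For $x$ near $K$ set

$$w(x,\theta)=\frac{a(x)}{a(x)+(m-a(x))\beta(\theta)},\qquad \bar w(x)=\int_0^1w(x,\theta)\,d\theta .$$

Then $c\delta\le w\le1$, with $w=1$ where $\beta=0$. So $1-\delta\le\bar w\le1$. With $w_\varepsilon(x)=w(x,u(x)/\varepsilon)$, differentiation gives

$$X:=\nabla\Phi=V/w_\varepsilon-\varepsilon S(u/\varepsilon)\nabla a .$$

Write $F_\varepsilon=F_{X,1}$ and $x_t=F_{X,t}x$. This flow preserves $K$.

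**2) The Jacobian.** We have $\operatorname{div}X=w_\varepsilon^{-1}\operatorname{div}(w_\varepsilon X)-X\log w_\varepsilon$. The first term equals $H(x,u(x)/\varepsilon)+O(\varepsilon)$, where

$$H=\frac{\operatorname{div}V-\langle\nabla u,\nabla a\rangle\,\partial_\theta(wS)}{w}.$$

The second term integrates exactly along trajectories. By (1),

$$\operatorname{Jac}F_\varepsilon=\frac{j_\varepsilon}{q_\varepsilon},\qquad q_\varepsilon=\frac{w_\varepsilon\circ F_\varepsilon}{w_\varepsilon},\qquad \log j_\varepsilon(x)=\int_0^1H\big(x_t,u(x_t)/\varepsilon\big)\,dt+O(\varepsilon). \tag{9}$$

For fixed $\delta$, the functions $\log j_\varepsilon$ are uniformly bounded. Also $c\delta\le q_\varepsilon\le(c\delta)^{-1}$.

**3) The limit $\varepsilon\to0$.** Let $y_t$ be the trajectory of $V/\bar w$ starting at $x$. We claim that, for almost every $x\in K$,

$$F_\varepsilon x\to F^\delta x:=y_1,\qquad j_\varepsilon(x)\to j^\delta(x):=\exp\int_0^1\frac{\operatorname{div}V}{\bar w}(y_t)\,dt. \tag{10}$$

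For a smooth $g(x,\theta)$ that is $1$-periodic in $\theta$, put $\langle g\rangle=\bar w^{-1}\int_0^1gw\,d\theta$. Where $\nabla u\ne0$, the function

$$P(x,\theta)=\frac1{a|\nabla u|^2}\int_0^\theta(g-\langle g\rangle)\,w\,d\theta'$$

is smooth and periodic. We have $Xu=a|\nabla u|^2/w_\varepsilon+O(\varepsilon)$. So, while $x_t$ stays in a fixed compact subset of $\{\nabla u\neq0\}$,

$$\frac d{dt}\Big[\varepsilon P\big(x_t,u(x_t)/\varepsilon\big)\Big]=g\big(x_t,u(x_t)/\varepsilon\big)-\langle g\rangle(x_t)+O(\varepsilon).$$

On such time intervals, the integrals of $g$ and of $\langle g\rangle$ along the trajectory differ by $O(\varepsilon)$.

Suppose $\nabla u(x)\ne0$. The curves $x_t$ are uniformly Lipschitz, so every subsequence has a uniformly convergent further subsequence. Take $g=V\varphi/w$ for an arbitrary smooth $\varphi$. Then $X\varphi=g+O(\varepsilon)$ and $\langle g\rangle=V\varphi/\bar w$. Thus any limit curve follows $V/\bar w$ until it first meets a critical point of $u$. Such points are zeros of $V/\bar w$, so $y_t$ never meets one. Hence $x_t\to y_t$ uniformly on $[0,1]$. Taking $g=H$, for which $\langle H\rangle=\operatorname{div}V/\bar w$, gives (10).

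Suppose instead that $\nabla u(x)=0$ and $\operatorname{Hess}u(x)=0$. Then $|X(y)|\le C_\delta(d(x,y)+\varepsilon)$ near $x$, so $d(x_t,x)=O(\varepsilon)$ by Grönwall's inequality. Since $H(x,\cdot)=0$, we get $j_\varepsilon(x)\to1=j^\delta(x)$. By (3), the claim follows.

A change of time shows that, for some $\tau(x)\in[1,(1-\delta)^{-1}]$,

$$F^\delta x=F_{V,\tau(x)}x,\qquad j^\delta(x)=\exp\int_0^{\tau(x)}\operatorname{div}V(F_{V,t}x)\,dt .$$

Therefore $c\le j^\delta\le C$. As $\delta\to0$, we have $F^\delta\to F_{V,1}$ and $j^\delta\to\operatorname{Jac}F_{V,1}$ uniformly on $K$.

**4) The cost of the layers.** Set

$$f^*(z)=\frac{f(z)}z,\qquad z_\varepsilon=\frac{\rho}{j_\varepsilon\,(\pi\circ F_\varepsilon)},\qquad z^\delta=\frac{\rho}{j^\delta\,(\pi\circ F^\delta)} .$$

By (9), $(\rho_X/\pi)\circ F_\varepsilon=z_\varepsilon q_\varepsilon$. For fixed $\delta$, all the arguments of $f^*$ below lie in one compact subset of $(0,\infty)$. A change of variables, (10) and dominated convergence give

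$$\int_Kf(\rho_X/\pi)\,\pi=\int_Kf^*(z_\varepsilon q_\varepsilon)\,\rho=\int_Kf^*(z^\delta q_\varepsilon)\,\rho+o(1).$$

Outside $B=A_\varepsilon\cup F_\varepsilon^{-1}(A_\varepsilon)$ we have $q_\varepsilon=1$. On $B$, since $c\le z^\delta\le C$,

$$f^*(z^\delta q_\varepsilon)\le C(q_\varepsilon^{\alpha-1}+q_\varepsilon^{-\alpha})\le C\delta^{1-\alpha}(1+q_\varepsilon^{-1}).$$

If $F_\varepsilon x\notin A_\varepsilon$ then $q_\varepsilon(x)\ge1$, and if $x\notin A_\varepsilon$ then $q_\varepsilon(x)\le1$. So on $B$,

$$1+q_\varepsilon^{-1}\le2\big(\mathbf 1_{A_\varepsilon}+q_\varepsilon^{-1}\,\mathbf 1_{A_\varepsilon}\circ F_\varepsilon\big).$$

Using $j^\delta\ge c$, then (10), and then (9), we obtain

$$\int_Kq_\varepsilon^{-1}\,\mathbf 1_{A_\varepsilon}\circ F_\varepsilon\le C\int_K\frac{j_\varepsilon}{q_\varepsilon}\,\mathbf 1_{A_\varepsilon}\circ F_\varepsilon+o(1)=C\operatorname{vol}A_\varepsilon+o(1).$$

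With (8), these estimates yield

$$\limsup_{\varepsilon\to0}\int_Kf(\rho_X/\pi)\,\pi\le\int_Kf^*(z^\delta)\,\rho+C\delta^{2-\alpha}.$$

As $\delta\to0$, the right side tends to $\int_Kf(\rho_V/\pi)\,\pi$, because $\alpha<2$. Outside $K$ we have $\rho_X=\rho_V=\rho$. ∎

### A.4 Proof of Theorem 4

Suppose $D_f(\rho\|\pi)<\infty$, and let $\varepsilon>0$. Theorem 1 gives $u,\kappa,\tilde\pi$ with $D_f(\tilde\pi\|\pi)<\varepsilon$. The densities in Theorem 2 converge uniformly to $\tilde\pi$ and equal it outside a fixed compact set. So $D_f(\rho_{c_n\kappa\nabla u}\|\pi)<\varepsilon$ for some $n$.

By (1), this inequality persists when $c_n\kappa$ is replaced by $a=c_n\kappa+\eta$ for a small constant $\eta>0$. Theorem 3 then gives a static invariant $\Phi\in C_c^\infty(\mathcal M)$ with $D_f(\rho_{\nabla\Phi}\|\pi)<\varepsilon$.

Conversely, a compactly supported field changes $\rho$ only on a compact set. It cannot turn an infinite divergence into a finite one. ∎

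### A.5 Proof of Theorem 5

Gradient flows can be reversed. They can also be concatenated smoothly, after reparameterizing time so that each potential vanishes near the ends of its interval.

**Neumann moves.** Let $B$ be a compact invariant smooth domain. Suppose $\mu\in\mathcal P_G$ and $\pi$ give the same mass to each component of $B$. Solve

$$\operatorname{div}\big(((1-t)\mu+t\pi)\nabla\varphi_t\big)=\mu-\pi$$

with zero Neumann data and mean zero on each component. The solution is smooth on $B\times[0,1]$ and invariant. By elliptic estimates, it tends to $0$ in $C^\infty(B\times[0,1])$ as $\mu\to\pi$ in $C^\infty(B)$.

Extend $\varphi$ smoothly, with compact support in any prescribed invariant neighbourhood of $B$, and average over $G$. The gradient is tangent to $\partial B$. Its flow preserves $B$ and, by the continuity equation, turns $\mu$ into $\pi$ on $B$. Taking $B=\mathcal M$ proves the closed case, so assume $\mathcal M$ is open.

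**1) Balancing masses.** We construct an exhaustion by domains $K_n=\Omega_{R_n}$, with $K_0=\emptyset$ and $K_n\subset\operatorname{int}K_{n+1}$. At the same time we move $\rho$ and $\pi$ by complete invariant gradient flows. The goal is that, for each component $W$ of $\mathcal M\setminus K_n$,

$$W\cap\operatorname{int}K_{n+1}\text{ is connected},\qquad \rho(W)=\pi(W). \tag{11}$$

Choose any $K_1$. Suppose $K_n$ has been chosen and contains all earlier supports in its interior. Enlarge each of the finitely many components $W$ by a thin collar inside $K_n$, bounded by a level set of $r$. This gives disjoint connected open sets $W^+$, which are permuted by $G$ and avoid $K_{n-1}$ and all earlier supports.

If $\rho(W)>\pi(W)$, apply Theorem 4 in total variation on the manifold $W^+$, with the stabilizer of $W$ as symmetry group. Use the normalized restriction of $\rho$ as prior, and a target with nearly all its mass in the collar. We obtain a potential, compactly supported in $W^+$, whose flow brings the mass of $W$ below $\pi(W)$. By the intermediate value theorem, a multiple of it gives equality. Copy this potential to the $G$-translates of $W^+$. If $\rho(W)<\pi(W)$, move $\pi$ in the same way.

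Now take $R_{n+1}\ge R_n+1$ so large that $\operatorname{int}K_{n+1}$ contains the new supports and, for each $W$, a connected subset of $\overline W$ containing $\partial W$. Every point of $W\cap\operatorname{int}K_{n+1}$ is joined to $\partial W$ within $\overline W\cap\operatorname{int}K_{n+1}$, by the initial part of a path to $K_n$. This manifold with boundary is therefore connected, and so is its interior.

The supports are compact, disjoint and locally finite. So the potentials for $\rho$ sum to one with a complete gradient, and likewise for $\pi$. Later moves preserve the earlier sets $W$, so (11) holds for all $n$. It suffices to connect the two new densities, which we again call $\rho$ and $\pi$.

**2) Enlarging the region of equality.** Say that $\mu\in\mathcal P_G$ has *level $n$* if $\mu=\pi$ on $K_n$ and $\mu(W)=\pi(W)$ for every component $W$ of $\mathcal M\setminus K_j$ and every $j\ge n$. Thus $\rho$ has level $0$.

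*Claim.* Let $\mu$ have level $n$, and let $E\subset\operatorname{int}K_n$ be compact. There is an invariant potential, supported in $\operatorname{int}K_{n+2}$, whose flow preserves $K_{n+1}$ and takes $\mu$ to level $n+1$. Its derivatives up to any given order can be made arbitrarily small on $E\times[0,1]$.

For $n=0$, use a Neumann move on $K_1$. For $n\ge1$ we use three moves, each supported in $\operatorname{int}K_{n+2}$.

First, let $B=K_{n+1}\setminus\operatorname{int}K_n$. By (11), each component of $B$ is, up to a null set, a component of $\mathcal M\setminus K_n$ with some components of $\mathcal M\setminus K_{n+1}$ removed. So $\mu$ and $\pi$ give it the same mass. Make a Neumann move on $B$ whose support meets $K_n$ only in a thin invariant collar $U$ of $\partial K_n$, away from $E$. The new density $\nu$ equals $\pi$ on $K_{n+1}\setminus U$, and $\nu(U)=\pi(U)$. Hence, on $K_{n+1}$, the function $g_0=\nu/\pi-1$ is supported in $\overline U$ and satisfies

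$$\int g_0\,\pi=0,\qquad\int|g_0|\,\pi\le2\pi(U).$$

Second, solve $\partial_tg_t=\pi^{-1}\operatorname{div}(\pi\nabla g_t)$ on $K_{n+1}$ for $0\le t\le1$, with zero Neumann data. The solution is smooth up to $t=0$, because $g_0$ vanishes near $\partial K_{n+1}$. By the maximum principle, $1+g_t>0$. The densities $\pi(1+g_t)$ are transported by the gradient of $-\log(1+g_t)$, which is the potential used in [11]. This gradient is tangent to the boundary, and we extend the potential as for a Neumann move.

The Neumann heat kernel is smooth on $K_{n+1}\times K_{n+1}$ at time one. On a product of disjoint compact subsets of the interior, all its derivatives are bounded for $0<t\le1$. As $U$ shrinks we have $\int|g_0|\,\pi\to0$. Consequently all derivatives of $g_t$ tend to $0$ uniformly on $E\times[0,1]$, and $g_1\to0$ in $C^\infty(K_{n+1})$.

Third, make a Neumann move on $K_{n+1}$ from $\pi(1+g_1)$ to $\pi$. Its potential tends to $0$ in $C^\infty(K_{n+1}\times[0,1])$ as $U$ shrinks.

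All three moves preserve every component of $\mathcal M\setminus K_j$ for $j\ge n+1$. This proves the claim.

**3) Passing to the limit.** Put $t_n=1-2^{-n}$, and run the flow from level $n$ to level $n+1$ during $[t_n,t_{n+1}]$. This gives a potential $\Phi$ and diffeomorphisms $F_t$ for $t<1$. We choose the stages inductively, as follows.

For $n\ge1$, the map $F_{t_n}$ preserves $K_n$. So $L_n=K_{n-1}\cup F_{t_n}(K_{n-1})$ is a compact subset of $\operatorname{int}K_n$, and it is known before stage $n$ is chosen. Take a compact $E_n\subset\operatorname{int}K_n$ containing the $d_n$-neighbourhood of $L_n$, where $0<d_n\le d_{n-1}$ and $d_0=1$. By the claim, we can make all derivatives of $\Phi$ of order at most $n$ smaller than $2^{-n}d_n$ on $E_n\times[t_n,t_{n+1}]$.

The sets $E_n$ increase and their interiors exhaust $\mathcal M$. Hence $\Phi$ extends smoothly by zero to $t=1$. Moreover $|\nabla\Phi|<d_n$ on $E_n\times[t_n,1]$. A trajectory that lies in $L_n$ at time $t_n$, or at time $1$, therefore stays in $E_n$ throughout $[t_n,1]$.

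It follows that trajectories starting in $K_{n-1}$ at time $0$ extend to time $1$. Likewise, those ending in $K_{n-1}$ at time $1$ extend back to time $0$. Since $n$ is arbitrary, $F_1$ is a diffeomorphism of $\mathcal M$. The transported density is continuous in $(x,t)$ and equals $\pi$ on $K_n$ at time $t_n$. So it equals $\pi$ everywhere at time one. ∎

### A.6 Proof of Theorem 6

**1) Reduction to an interval.** The height $z$ sends $\rho$ to the uniform distribution on $[-1,1]$. Smooth invariant functions on $S^2$ are smooth functions of $z$. For a static equivariant field $X$ we can thus write $Xz=-v(z)$, with $v$ smooth and $v(\pm1)=0$. If $g$ is the time-one map of $v$, then $F_{X,1}$ acts on heights by $g^{-1}$. Hence $\rho_X=g'(z)\rho$.

**2) The obstruction.** Let $\mathcal D$ be the set of smooth increasing diffeomorphisms $g$ of $[-1,1]$ with $g(z)>z$ in the interior and $g'(1)<1<g'(-1)$. For $g\in\mathcal D$ define

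$$A_\pm(g)=\log g'(\pm1)\,\lim_{k\to\infty}\frac{g^{\pm k}(0)\mp1}{(g^{\pm k})'(0)} .$$

For the upper sign, the quotient equals

$$-\prod_{0\le i<k}Q(g^i(0)),\qquad Q(z)=\frac{1-g(z)}{(1-z)\,g'(z)} .$$

For $\sigma\in(0,1)$ we have $|Q(z)-1|\le C(1-z)^\sigma$, where $C$ depends only on $\|g'\|_{C^\sigma}$ and $\min g'$. Also $1-g^i(0)\le\vartheta^i$, where $\vartheta=\sup_{0\le z<1}(1-g(z))/(1-z)<1$. So the product converges geometrically. The same argument applies to $g^{-1}$ at $-1$.

Suppose smooth increasing diffeomorphisms $g_n$ converge to $g\in\mathcal D$ in $C^1$, with $g_n'$ bounded in $C^\sigma$. Their difference quotients at $\pm1$ converge uniformly. So $g_n\in\mathcal D$ for large $n$, and the bounds above are uniform in $n$. Hence $A_\pm(g_n)\to A_\pm(g)$.

If $g\in\mathcal D$ is the time-one map of a smooth $v$, then $v(g^k(0))=(g^k)'(0)\,v(0)$ for all $k\in\mathbb Z$, and $v'(\pm1)=\log g'(\pm1)$. Therefore

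$$A_+(g)=v(0)=A_-(g). \tag{12}$$

**3) The target.** Let $g_*$ be the time-one map of $\tau(1-z^2)$, with $\tau>0$ small. Let $\psi$ be a diffeomorphism with $\psi(0)=0$ and $\psi'(0)\neq1$. Take it supported in an interval that contains no point of the $g_*$-orbit of $0$ other than $0$. If $\psi$ is close enough to the identity, then $g=g_*\circ\psi\in\mathcal D$.

The orbit of $0$ is unchanged, and the chain rule gives

$$A_+(g)=\tau/\psi'(0)\neq\tau=A_-(g).$$

Put $\pi=g'(z)\rho$. By the choice of $\tau$ and $\psi$, it can be made arbitrarily $C^\infty$-close to $\rho$.

Suppose $\rho_{X_n}=g_n'(z)\rho$ tends to $\pi$ in $L^1$ and has a subsequence bounded in $C^\gamma(S^2)$. Along that subsequence, $g_n'$ is bounded in $C^{\gamma/2}([-1,1])$. By Arzelà–Ascoli, $g_n\to g$ in $C^1$. Then (12) passes to the limit and gives $A_+(g)=A_-(g)$, a contradiction. ∎
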